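# Matching the Propensity Oracle by Distribution Alignment under Cell-Wise Self-Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain-adversarial recommenders try to remove selection bias by aligning distributions instead of estimating propensities. We give conditions under which alignment does as well as knowing the propensities. User–item pairs are drawn uniformly and divided into known cells, such as one per user. The probability of reporting a rating is an unknown function of the cell and the rating.

For every known prior, finitely many rating values and propensities bounded below, our learners attain the Bayes risk of an oracle that knows the propensities and has a fraction $1-\varepsilon$ of the data. The leading constant is one. The remainder is small if the prior nearly determines each cell's rating frequencies, or if cells receive many ratings and the oracle's predictions are non-degenerate. Neither case needs unbiased ratings.

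We then drop the rating model and assume that mean feedback is an unknown increasing bi-Lipschitz function of the true score. Given a prior and a reference histogram per cell, alignment loses only constant factors in risk and sample size relative to unbiased data, plus the squared histogram error. A convex min–max version needs no prior and attains the rank-$d$ minimax rate up to a logarithm, plus a term linear in the histogram error.

## 1 Introduction

Ratings logged by a recommender are missing-not-at-random (MNAR), partly because users decide what to report after forming an opinion. The standard correction weights each rating by its inverse propensity [18]. Those propensities are usually estimated from missing-completely-at-random (MCAR) ratings, which are the very data that an offline learner lacks.

Saito [17] proposed treating the problem as unsupervised domain adaptation. That work bounds the ideal loss by the naive loss, a discrepancy between observation patterns, and a joint-error term. Its algorithm, Domain Adversarial Matrix Factorization (DAMF), aligns the embeddings of rare and popular items. The discrepancy in the bound does not depend on the predictor, so training cannot reduce it. The paper leaves open both the gap between theory and algorithm and the extension to implicit feedback.

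Behind this gap is a more basic question: *how much are the propensities worth, and can alignment supply that value?* We compare against the Bayes oracle that knows the propensities. No estimator with the same data, including inverse propensity weighting, has smaller average risk than this oracle.

Our results rest on one fact. Under cell-wise self-selection, the bias of the naive objective depends on a hypothesis only through its distribution of predictions within each cell. Among hypotheses with the same distributions, the bias is a constant.

The contributions are as follows.

- **Oracle risk with leading constant one (Theorem 1).** For every known prior and propensities bounded below, two propensity-free learners match the oracle that has a fraction $1-\varepsilon$ of the data, up to explicit remainders. For isotropic matrix factorization with unit-norm users and $n$ items, the remainder is $O(1/(\varepsilon n))$. This holds at every rank and sparsity, even when each user has a different selection rule and gives only a few ratings.
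- **No rating model (Theorem 2).** For explicit or implicit feedback with an unknown increasing bi-Lipschitz mean, alignment is optimal up to constants for every prior and every finite hypothesis class, apart from the error of the reference histograms.
- **A convex DAMF (Theorem 3).** Given reference histograms, a polynomial-time program with one ReLU discriminator per cell recovers low-rank matrices. It learns the user and item sides jointly and estimates no propensity or link function.

The learners in Theorems 1 and 2 compute posteriors and are not efficient in general. All proofs are in the supplementary materials.

## 2 Preliminaries

### 2.1 Notation and Formulation

There are $m$ users and $n$ items, and $\mathcal D$ is the set of pairs $e=(u,i)$. A known partition $\mathcal C$ divides $\mathcal D$ into *cells*. We write $c=c(e)$ for the cell of $e$ and $w_c=|c|/|\mathcal D|$.

A single cell gives the rating-only selection behind the Naive Bayes propensities of [18]. One cell per user allows personal selection rules. Splitting each user's items into fixed rare and popular groups also allows different exposure in the two groups.

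Let $\|A\|^2=|\mathcal D|^{-1}\sum_e A_e^2$. The ideal loss for a true matrix $R\in[0,1]^{m\times n}$ is
$$\mathcal L(\widehat R)=\|\widehat R-R\|^2 .$$
The Frobenius, operator and nuclear norms are unnormalized and carry the subscripts $F$, $\mathrm{op}$ and $*$. Feedback arrives in $M$ conditionally independent rounds, each of which draws a pair uniformly. This is sampling with replacement, whereas [17] uses Bernoulli sampling.

**Model A (explicit ratings).** The rating set $\mathcal Y\subset[0,1]$ is finite. Pair $e$ has a rating distribution $\theta_e$, and $R_e=\sum_y y\,\theta_e(y)$. The array $\theta$ is drawn from a known, arbitrary prior $\Pi$. Point masses $\theta_e$ give noiseless ratings.

In each round, a rating $y\sim\theta_e$ is reported with probability $\pi_c(y)\in[\pi_{\min},1]$, where $\pi$ is fixed and unknown. The record is $Z_t=(e,y)$ if the rating is reported. Otherwise it is $Z_t=\bot$, which does not reveal the pair.

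**Model B (monotone feedback).** Round $t$ produces feedback $X_t\in[0,1]$, and $(e_t,X_t)$ is recorded when $X_t>0$. We assume
$$\mathbb E[X_t\mid e_t=e]=g_c(R_e),\qquad \alpha(r'-r)\le g_c(r')-g_c(r)\le L(r'-r)\quad(r\le r'),\tag{1}$$
where $g_c:[0,1]\to[0,b]$, $b\le1$ and $\alpha>0$. The functions $g_c$ and the law of the feedback are unknown. The learner knows $\alpha$ and $b$.

For implicit feedback, $X_t$ is a click. For explicit feedback, it is the reported rating or zero. For example, five-star ratings $Y\sim\mathrm{Bin}(4,R_e)/4$ satisfy (1) with $L=4$ whenever $\pi_c$ is nondecreasing and $\pi_c(1/4)\ge\alpha$. The lowest rating need never be reported.

### 2.2 Naive Estimator and Propensity Oracle

In Model A, the mean reported rating of $e$ is $\mathbb E[Y\pi_c(Y)]/\mathbb E[\pi_c(Y)]$. The naive squared loss targets this quantity, so its bias persists as $M$ grows.

The *oracle* knows $\Pi$ and $\pi$. After $t$ rounds it predicts
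$$p^*_{t,e}=\mathbb E[\theta_e\mid Z_1,\dots,Z_t],\qquad R^*_{t,e}=\sum_y y\,p^*_{t,e}(y).$$
Its risk is $B_t=\mathbb E\,\mathcal L(R^*_t)$, which is nonincreasing in $t$. The oracle also uses the information carried by missing ratings.

## 3 Proposed Method

### 3.1 Theoretical Bound with a Known Rating Model

We first separate a hypothesis from its rating frequencies.

**Definition 1.** In Model A, let
$$\bar\theta_c=\frac1{|c|}\sum_{e\in c}\theta_e,\qquad \xi_e(y)=\frac{\theta_e(y)}{\bar\theta_c(y)},$$
with $\xi_e(y)=1$ when $\bar\theta_c(y)=0$. The *aligned posterior* and its prediction are
$$q_t(d\theta)\propto\Pi(d\theta)\prod_{s\le t:\,Z_s\ne\bot}\xi_{e_s}(y_s),\qquad \widehat\xi_{t,e}(y)=\int\xi_e(y)\,dq_t.\tag{2}$$

Equation (2) is the naive posterior after every hypothesis has been rescaled to the same rating frequencies in each cell. It does not involve $\pi$.

The *type* of a round is $(c,y)$ if a rating is reported, and $\bot$ otherwise. Let $T_\theta$ be its law. The next lemma shows that ignorance of $\pi$ costs no more than the difficulty of predicting types.

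**Lemma 1.** Let $S$ be any law on sequences of $M+1$ types. Write $S_t(c,y)$ for its conditional probability of the next type given the first $t$ observed types, and put $f^S_{t,e}(y)=S_t(c,y)\widehat\xi_{t,e}(y)/w_c$. Then
$$\sum_{t=0}^M\mathbb E\,\frac1{|\mathcal D|}\sum_{e,y}\Big(\sqrt{\pi_c(y)p^*_{t,e}(y)}-\sqrt{f^S_{t,e}(y)}\Big)^2\le\mathbb E\,\mathrm{KL}\big(T_\theta^{\otimes(M+1)}\,\|\,S\big).$$

It remains to restore the rating frequencies. Let $K=|\mathcal C||\mathcal Y|$, and let $N_t(c,y)$ count the rounds of type $(c,y)$ up to time $t$.

**Algorithm 1: Aligned posterior prediction**

*Input:* the feedback, the prior $\Pi$, and $\varepsilon\in(0,1]$. Set $t_0=\lfloor(1-\varepsilon)M\rfloor$.

1. For $t=t_0,\dots,M$, compute $\widehat\xi_t$ from (2).
2. Form $\widehat p_t$ by one of two rules.
   - *Reference alignment.* With $\nu_c=\mathbb E\bar\theta_c$, set $\widehat p_{t,e}(y)=\nu_c(y)\widehat\xi_{t,e}(y)$.
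   - *Self-alignment,* which uses $\pi_{\min}$. Set
$$\widehat f_{t,e}(y)=\min\Big\{1,\frac{(N_t(c,y)+1)\,\widehat\xi_{t,e}(y)}{w_c\,(t+K+1)}\Big\}.$$
In each cell solve
$$\widehat a\in\arg\min_{a\in[1,1/\pi_{\min}]^{\mathcal Y}}\ \sum_{e\in c}\big(\langle a,\widehat f_{t,e}\rangle-1\big)^2,\tag{3}$$
and set $\widehat p_{t,e}(y)=\widehat a(y)\widehat f_{t,e}(y)$.
3. Let $\widehat R_{t,e}=\min\{1,\sum_y y\,\widehat p_{t,e}(y)\}$, and return the average of $\widehat R_t$ over $t$.

Objective (3) is a $\chi^2$ discrepancy between the reweighted MNAR distribution of pairs and the MCAR distribution. Unlike the discrepancy in [17], it can be reduced by training. It uses only unlabeled pairs from the target domain.

Two quantities control the remainder. The first is the prior uncertainty about rating frequencies:
$$J(\Pi)=\sum_c w_c\,\mathbb E\,\mathrm{KL}(\bar\theta_c\|\nu_c).$$
The second is the expected fraction of pairs lying in cells where the oracle's predictions are nearly linearly dependent:
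$$D(\kappa)=\max_{t_0\le t\le M}\sum_c w_c\,\mathbb P\Big(\lambda_{\min}\Big(\frac1{|c|}\sum_{e\in c}p^*_{t,e}p^{*\top}_{t,e}\Big)<\kappa\Big).$$

**Theorem 1 (Oracle risk without propensities).** In Model A, the following hold for every prior, every partition and every $\pi\ge\pi_{\min}>0$.

(i) With reference alignment,
$$\mathbb E\,\mathcal L(\widehat R)\le B_{\lfloor(1-\varepsilon)M\rfloor}+\frac{6\,J(\Pi)}{\varepsilon\,\pi_{\min}}.$$

(ii) With self-alignment and $k=(M+1)/K$, for every $\kappa\in(0,1]$,
$$\mathbb E\,\mathcal L(\widehat R)\le B_{\lfloor(1-\varepsilon)M\rfloor}+\frac{36|\mathcal Y|}{\varepsilon\,\pi_{\min}^2\,\kappa}\cdot\frac{\log(3+3k)}{k}+D(\kappa).$$

Neither remainder contains a rank or a complexity measure of the hypothesis class. The theorem therefore remains informative when the oracle itself has constant risk. Part (i) has no term for the number of unknown propensities, so it applies even when they cannot be estimated consistently. Part (ii) allows the rating frequencies to be unknown a priori.

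### 3.2 Theoretical Bound with an Unknown Rating Model

We now turn to Model B, in which there is no known likelihood.

**Definition 2.** Fix a reference list $\nu_c\in[0,1]^{|c|}$ for each cell. A matrix is *aligned* if its entries in every cell $c$ are a permutation of $\nu_c$. Let $\mathsf A(R)$ be the aligned matrix with the same within-cell ordering as $R$, breaking ties by index.

**Lemma 2.** In Model B there is a number $K_0$, depending on $R$, $g$ and $\nu$, such that every aligned $A$ satisfies
$$K_0-\frac L2\|A-R\|^2\le\mathbb E\big[X_t(A-R)_{e_t}\big]\le K_0-\frac\alpha2\|A-R\|^2 .$$

Thus, among aligned matrices, the observable score $\sum_tX_tA_{e_t}$ behaves like the negative ideal loss. For a distribution $Q$ on aligned matrices, define
$$q(dA)\propto\exp\Big(\tau\sum_{t\le M}X_tA_{e_t}\Big)Q(dA),\qquad\tau=\frac{\alpha}{4b}.\tag{4}$$

We compare (4) with the Bayes estimator in another experiment $W$. Its law $P_R$ must be defined for every $R\in[0,1]^{m\times n}$ and satisfy
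$$\mathrm{KL}(P_R\|P_{R'})\le\frac{\alpha^2M}{32b}\,\|R-R'\|^2.\tag{5}$$
For example, $W$ may consist of $\lfloor\sigma^2\alpha^2M/(16b)\rfloor$ MCAR ratings with $N(0,\sigma^2)$ noise. Let $B(W)$ be its Bayes risk under the prior $\Pi$ of $R$. Let $\mathcal W(\Pi,Q)$ be the quadratic Wasserstein distance for $\|\cdot\|$.

**Theorem 2 (Unknown monotone selection costs constant factors).** Let $R\sim\Pi$ be arbitrary. Let the feedback mechanism satisfy (1); it may otherwise depend arbitrarily on $R$. If $\widehat R$ is a sample from (4), or the mean of (4), then for every experiment satisfying (5),
$$\mathbb E\,\mathcal L(\widehat R)\le\frac{8L}{\alpha}\Big(2B(W)+\mathcal W^2(\Pi,Q)\Big).$$

If $Q$ is the law of $\mathsf A(R)$, then $\mathcal W^2\le\mathbb E\|R-\mathsf A(R)\|^2$. This is an average of one-dimensional transport costs, so it has no curse of dimensionality.

The first corollary removes the prior and returns to the finite hypothesis classes of [17].

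**Corollary 1.** Let $\mathcal H\subset[0,1]^{m\times n}$ be finite, with $\|R-\mathsf A(R)\|\le\eta$ on $\mathcal H$. Let $\mathfrak M$ be its minimax risk in an experiment satisfying (5). One learner has risk at most $(8L/\alpha)(2\mathfrak M+\eta^2)$ for all $R\in\mathcal H$ and all mechanisms satisfying (1).

The second aligns item embeddings, as DAMF intends. Take $\mathcal D$ to consist of the rare items, with one cell per user. Let $R^{\rm ref}$ be a fixed $m\times n$ reference matrix, such as predictions for $n$ popular items obtained from separate data.

**Corollary 2.** Suppose (1) holds and the columns of $R$ are exchangeable. For every $\delta>0$, a randomized algorithm that does not use $\Pi$ runs in time polynomial in $m,n,M,1/\delta$ and satisfies
$$\mathbb E\,\mathcal L(\widehat R)\le\frac{8L}\alpha\Big(2B(W)+\mathbb E\min_{\varsigma}\|R-R^{\rm ref}_\varsigma\|^2\Big)+\delta$$
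for every $W$ satisfying (5). Here $R^{\rm ref}_\varsigma$ ranges over the column permutations of $R^{\rm ref}$.

### 3.3 Algorithm

The set of aligned matrices is not convex. However, the bias in Lemma 2 is a convex function of the predictions, so a one-sided discrepancy suffices. Define
$$\mathrm{gap}_c(A,s)=\sum_{e\in c}(A_e-s)_+-\sum_{j}(\nu_{c,j}-s)_+ .$$
Let $\widetilde X=(mn/M)\sum_tX_tE_{e_t}$, where $E_e$ is the matrix unit at $e$.

**Algorithm 2: Convex DAMF**

*Input:* the feedback, the reference lists $\nu_c$, the bound $b$, and a parameter $\lambda$. Return
$$\widehat R\in\arg\min_{A\in[0,1]^{m\times n}}\ \Big\{-\langle\widetilde X,A\rangle+b\sum_c\max_{s\in[0,1]}\mathrm{gap}_c(A,s)+\lambda\|A\|_*\Big\}.\tag{6}$$

The discriminator of each cell is a single ReLU unit with threshold $s$. Its best response is $0$, $1$, an entry of $A$ or an entry of $\nu_c$. The objective is convex, and its values and subgradients are computable in polynomial time. Hence (6) can be solved to any inverse-polynomial accuracy in polynomial time.

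Measure the reference error by
$$\eta(R)=\frac1{mn}\sum_c\max_{s\in[0,1]}|\mathrm{gap}_c(R,s)|.$$
The next bound allows an arbitrary mean feedback matrix $\Gamma_e=\mathbb E[X_t\mid e_t=e]\le b$, and charges for its distance from Model B.

**Theorem 3 (Propensity-independent bound for convex DAMF).** Let $\delta\in(0,1)$ and $\ell=\log((m+n)/\delta)$. Assume $Mb\ge\ell\min(m,n)$, and set $\lambda=3mn\sqrt{b\ell/(M\min(m,n))}$.

With probability at least $1-\delta$, the following holds for every $R\in[0,1]^{m\times n}$, every $d$, and all $g_c:[0,1]\to[0,b]$ satisfying the lower inequality in (1):
$$\mathcal L(\widehat R)\le\frac{576\,b\,d\max(m,n)\,\ell}{\alpha^2M}+\frac{8b}{\alpha}\,\eta(R)+\frac{8\|\Gamma-g(R)\|^2}{\alpha^2}+\frac{8\lambda\|R-R_d\|_*}{\alpha\,mn}.$$
Here $R_d$ is a best rank-$d$ approximation of $R$, and $g(R)_e=g_c(R_e)$.

In Model B with $\operatorname{rank}R\le d$, the last two terms vanish. The functions $g_c$ may be discontinuous and may differ for every user, so the mean feedback matrix can have full rank. The rate still depends only on the rank of $R$.

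## 4 Evaluation of the Bounds

Our evaluation is mathematical; we report no experiments.

### 4.1 Examples

**Isotropic matrix factorization.** Take one cell per user, and let $\theta_{ui}$ be a known function of $\langle U_u,V_i\rangle$. Suppose the $U_u$ are unit vectors and the $V_i$ are i.i.d., rotation-invariant and independent of $U$.

Given $U$, the entries of row $u$ are i.i.d. with a law that does not depend on $U$. Bounding KL by $\chi^2$ gives
$$J(\Pi)\le\sum_cw_c\sum_y\frac{\operatorname{Var}\bar\theta_c(y)}{\nu_c(y)}\le\frac{|\mathcal Y|-1}{n}.$$
With $\varepsilon=n^{-1/2}$, Theorem 1(i) gives the oracle risk on $\lfloor(1-n^{-1/2})M\rfloor$ rounds, plus $6|\mathcal Y|/(\pi_{\min}\sqrt n)$. This holds for every rank, every $m$ and every $M$.

Now take $R_{ui}=(1+\langle U_u,V_i\rangle)/2$ with $\|V_i\|_2\le1$ in Model B. Let $\nu_c$ be the $n$ mid-quantiles of the common law of the entries. Since $\max_s|\mathrm{gap}_c|/n$ is at most the $L^1$ distance between the two distribution functions, $\mathbb E\eta(R)\le1/(2\sqrt n)+1/(2n)$. Theorem 3 then applies without any reference data.

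**Unknown rating frequencies.** Theorem 1(ii) allows users to have unknown rating habits. Suppose the second-moment matrix of the true $\theta_e$ in a cell has least eigenvalue at least $4\kappa$. If the oracle's root-mean-square error for $\theta$ in that cell is at most $\sqrt\kappa$, the triangle inequality shows that the cell is non-degenerate at level $\kappa$. For noiseless ratings, the second-moment matrix is simply $\operatorname{diag}(\bar\theta_c)$.

**Percentiles.** Suppose items are i.i.d. given the users, with continuous score distributions. Let $R_{ui}$ be the population percentile of item $i$ for user $u$. Each row is then an i.i.d. uniform sample.

With $\nu_{c,j}=j/(n+1)$, the variances of uniform order statistics give $\mathbb E\|R-\mathsf A(R)\|^2=1/(6(n+1))$. Thus, when (1) holds on the percentile scale, Theorem 2 needs no reference data to learn percentiles.

### 4.2 Lower Bounds

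**Proposition 1.**

(a) For every $\eta\in(0,1/4]$ there are a prior in Model A with $J(\Pi)\le4\eta^2$ and two propensity functions with $\pi\ge1/3$ having the following property. Under both, $B_M\to0$. For every $M$, every learner that is not told which one applies has risk at least $\eta^2/2$ under one of them.

(b) For every $\eta\in(0,1/4]$ there is an instance of Theorem 2 with $\alpha=L=1/2$, $b=1$ and $\mathcal W(\Pi,Q)=\eta$ in which every learner has risk at least $\eta^2$ for all $M$.

(c) Let $m\ge n$, $2\le d\le n/2$ and $M\ge md$. There are per-user reference lists for which the minimax risk over aligned matrices of rank at most $d$ is at least $m(d-1)/(256M)$. This holds even for binary feedback with the known function $g_c(r)=r$.

By (a), the order of $J(\Pi)$ in Theorem 1(i) cannot be improved for fixed $\varepsilon$ and $\pi_{\min}$. The oracle's predictions in that example are degenerate, so some condition is also needed in Theorem 1(ii). Part (b) shows that the $\mathcal W^2$ term is necessary. Part (c) shows that the first term of Theorem 3 is optimal up to the logarithm, for fixed $\alpha$ and $b$.

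## 5 Related Work

### 5.1 Propensity-based and MNAR Recommendation

Schnabel et al. [18] estimate propensities from MCAR rating frequencies or covariates. Ma and Chen [16] estimate them under a low-nuclear-norm assumption. Wang et al. [21] construct balancing weights, and Kelner et al. [12] handle semi-random observation. The latter two do not let selection depend on the realized rating noise.

For informative missingness, Bhattacharya and Chatterjee [3] prove consistency, Li et al. [14] use a pairwise pseudo-likelihood, and Chen et al. [6] use a joint low-rank model. Ganti et al. [8] study matrix completion through one unknown Lipschitz monotone link. These works treat particular matrix classes. To our knowledge, none compares with the propensity oracle for every prior. Theorem 3 allows a separate, nonsmooth link in every cell, but needs reference histograms that [8] does not.

The likelihood in (2) is the conditional likelihood of Tang, Little and Raghunathan [19]. The identifying equation behind (3) comes from the shadow-variable literature [7]. Our contribution there is the finite-sample comparison with the Bayes oracle for dependent, latent ratings.

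### 5.2 Unsupervised Domain Adaptation and Distribution Matching

The bound in [17] follows Ben-David et al. [2]. In general, invariant representations can fail to transfer [25]. Step (3) resembles label-shift correction [15], with predictions learned from biased feedback taking the place of observed features.

Estimators constrained to have a prescribed distribution are studied in [9]. Recent work relates least squares and transport estimators to the Bayes risk, integrated over the noise levels of a known Gaussian channel [23, 26]. In Theorem 2 the channel is unknown and biased.

Our proofs use several established ideas. Averaging over sample sizes through the KL chain rule is due to Barron [1]; see also [22]. Theorem 2 uses the information inequalities and localized priors of [4, 24]. The cancellation in Lemma 2 is a rearrangement argument, as in rank estimation [5]. The ReLU discriminator expresses the increasing convex order [10], and the nuclear-norm step is standard [13].

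## 6 Conclusion

Under cell-wise self-selection, alignment removes the part of the objective that depends on the unknown propensities. With a known rating model, this gives the oracle risk up to a small loss of data and the remainders of Theorem 1. With unknown monotone feedback and reference histograms, it gives optimality up to constants and a convex algorithm for low-rank matrices.

We have not analyzed the linear logistic discriminator used in [17]. Unknown exposure that varies within a cell enters only through the misspecification term of Theorem 3. It also remains open whether an efficient low-rank method can depend quadratically on the histogram error, as Theorem 2 does.

# Supplementary Materials

## A Omitted Proofs

### A.1 Proof of Lemma 1

We have $T_\theta(c,y)=w_c\pi_c(y)\bar\theta_c(y)$. Hence the probability of reporting $(e,y)$ factors as
$$\frac{\pi_c(y)\theta_e(y)}{|\mathcal D|}=T_\theta(c,y)\cdot\frac{\xi_e(y)}{|c|}.$$
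The second factor is a probability distribution on the cell.

Let $\mathsf P_\theta$ be the true law of $M+1$ rounds. Define $\mathsf Q_\theta$ by drawing the types from $S$, and then drawing each reported pair from $\xi_e(y)/|c|$. The two laws agree conditionally on the types. By joint convexity, their mixtures $\mathsf P$ and $\mathsf Q$ over $\Pi$ satisfy
$$\mathrm{KL}(\mathsf P\|\mathsf Q)\le\mathbb E\,\mathrm{KL}(\mathsf P_\theta\|\mathsf Q_\theta)=\mathbb E\,\mathrm{KL}(T_\theta^{\otimes(M+1)}\|S).$$

Under $\mathsf Q$, the types are independent of $\theta$. The posterior after $t$ rounds is therefore (2), and the next report is $(e,y)$ with probability $f^S_{t,e}(y)/|\mathcal D|$. Under $\mathsf P$, this probability is $\pi_c(y)p^*_{t,e}(y)/|\mathcal D|$.

Apply the KL chain rule and the inequality $\mathrm{KL}(p\|p')\ge\sum_z(\sqrt{p_z}-\sqrt{p'_z})^2$ to each round. Discarding the nonnegative terms for $\bot$ proves the lemma. ∎

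### A.2 Proof of Theorem 1

Let $\operatorname{avg}_t$ denote the average over $t_0\le t\le M$. There are at least $\varepsilon(M+1)$ such indices.

Since $\widehat R_t$ depends only on the first $t$ rounds, orthogonality of conditional expectation gives $\mathbb E\mathcal L(\widehat R_t)=B_t+\mathbb E\|\widehat R_t-R^*_t\|^2$. By convexity and monotonicity of $B_t$,
$$\mathbb E\mathcal L(\widehat R)\le B_{t_0}+\operatorname{avg}_t\mathbb E\|\widehat R_t-R^*_t\|^2.\tag{7}$$

**Part (i).** Take $S=\bar T^{\otimes(M+1)}$, where $\bar T=\mathbb ET_\theta$. This law depends on $\pi$ but is used only in the analysis. Since $\bar T(c,y)=w_c\pi_c(y)\nu_c(y)$, we have $f^S_{t,e}(y)=\pi_c(y)\widehat p_{t,e}(y)$.

The laws $T_\theta$ and $\bar T$ arise by applying the same reporting kernel to $w_c\bar\theta_c(y)$ and $w_c\nu_c(y)$. Data processing gives $\mathbb E\,\mathrm{KL}(T_\theta\|\bar T)\le J(\Pi)$.

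Put $h_{t,e}=\|\sqrt{\widehat p_{t,e}}-\sqrt{p^*_{t,e}}\|_2$. Lemma 1 yields
$$\operatorname{avg}_t\mathbb E\,\frac1{|\mathcal D|}\sum_eh_{t,e}^2\le\frac{J(\Pi)}{\varepsilon\pi_{\min}}.$$
The vector $\widehat p_{t,e}$ need not sum to one, but $\|\sqrt{\widehat p_{t,e}}\|_2\le1+h_{t,e}$. By Cauchy–Schwarz and truncation at one,
$$|\widehat R_{t,e}-R^*_{t,e}|\le\min\{1,h_{t,e}(2+h_{t,e})\}\le(1+\sqrt2)h_{t,e}.$$
Since $(1+\sqrt2)^2<6$, substitution in (7) proves (i).

**Part (ii).** Take $S$ to be Laplace's rule on the $K+1$ types, so that $S_t(c,y)=(N_t(c,y)+1)/(t+K+1)$. Put $M'=M+1$.

A sequence with type counts $(n_j)$ has $S$-probability $K!\prod_jn_j!/(M'+K)!$. Its probability under any i.i.d. law is at most $\prod_jn_j!/M'!$. Therefore
$$\mathrm{KL}(T_\theta^{\otimes M'}\|S)\le\log\binom{M'+K}{K}\le K\log(3+3k).$$

Write $f^*_{t,e}=\pi_cp^*_{t,e}$, with the product taken coordinatewise, and $\Delta_{t,e}=\|\widehat f_{t,e}-f^*_{t,e}\|_1$. The vector $\widehat f$ is $f^S$ truncated at one. Truncation can only decrease the differences in Lemma 1, because $f^*\le1$. Also, $(x-x')^2\le4(\sqrt x-\sqrt{x'})^2$ on $[0,1]$. Hence
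$$\operatorname{avg}_t\mathbb E\,\frac1{|\mathcal D|}\sum_e\Delta_{t,e}^2\le\frac{4|\mathcal Y|\log(3+3k)}{\varepsilon k}.\tag{8}$$

Fix $t$ and $c$, and omit the index $t$. Let $\|\cdot\|_c$ be the root mean square over the cell. Every feasible $a$ satisfies
$$|\langle a,\widehat f_e-f_e^*\rangle|\le\Delta_e/\pi_{\min}.$$
The vector $a^*=1/\pi_c$ is feasible, and $\langle a^*,f^*_e\rangle=1$. Optimality in (3) thus gives $\|\langle\widehat a,\widehat f\rangle-1\|_c\le\|\Delta\|_c/\pi_{\min}$.

Put $v=\widehat a\,\pi_c-\mathbf 1$. By the triangle inequality,
$$\|\langle v,p^*\rangle\|_c=\|\langle\widehat a,f^*\rangle-1\|_c\le2\|\Delta\|_c/\pi_{\min}.$$
If the least eigenvalue in this cell is at least $\kappa$, it follows that $\|v\|_2\le2\|\Delta\|_c/(\pi_{\min}\sqrt\kappa)$. Moreover,
$$|\widehat R_e-R^*_e|\le\frac{\Delta_e}{\pi_{\min}}+\sum_y|v(y)|p^*_e(y)\le\frac{\Delta_e}{\pi_{\min}}+\|v\|_2.$$
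Thus $\|\widehat R-R^*\|_c^2\le9\|\Delta\|_c^2/(\pi_{\min}^2\kappa)$ in such cells. In all other cells, the squared error is at most one. Sum with weights $w_c$ and use (7) and (8). ∎

### A.3 Proof of Lemma 2

Let $G_c(x)=\int_0^xg_c(s)\,ds$. By (1),
$$\frac\alpha2(x-r)^2\le G_c(x)-G_c(r)-g_c(r)(x-r)\le\frac L2(x-r)^2.\tag{9}$$
Set $x=A_e$ and $r=R_e$, and average over $e$. The quantity
$$K_0=\frac1{|\mathcal D|}\sum_e\big(G_c(A_e)-G_c(R_e)\big)$$
is the same for all aligned $A$. The average of $g_c(R_e)(A_e-R_e)$ is $\mathbb E[X_t(A-R)_{e_t}]$. ∎

### A.4 Proof of Theorem 2

Let $\omega$ denote $R$ together with the feedback mechanism. Define
$$F(A)=\tau\sum_tX_t(A-R)_{e_t}-M\tau K_0,\qquad\gamma=\frac{M\tau\alpha}4=\frac{M\alpha^2}{16b}.$$
The function $F$ differs from the exponent in (4) by a term independent of $A$.

Since $\alpha\le b$, we have $\tau\le1/4$. Use $\exp(x)\le1+x+x^2$ for $|x|\le1$, the bound $\mathbb E[X_t^2\mid e_t]\le b$, and Lemma 2. For every fixed aligned $A$, these give
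$$\mathbb E\big[\exp\big(F(A)+\gamma\|A-R\|^2\big)\mid\omega\big]\le1,\qquad\mathbb E[F(A)\mid\omega]\ge-\frac{M\tau L}2\|A-R\|^2.\tag{10}$$

Put $\bar q=\mathbb E[q\mid\omega]$ and $\mathcal R=\mathbb E\int\|A-R\|^2dq$. By Jensen's inequality it suffices to bound $\mathcal R$. The divergences of $q$ and $\bar q$ from $Q$ are finite, since $dq/dQ\le\exp(\tau M)$.

*Step 1: remove the feedback noise.* The Gibbs variational inequality gives
$$\int\big(F+\gamma\|A-R\|^2\big)dq-\mathrm{KL}(q\|\bar q)\le\log\int\exp\big(F+\gamma\|A-R\|^2\big)d\bar q.$$
By Jensen's inequality and (10), the right side has nonpositive expectation. Also,
$$\mathbb E\,\mathrm{KL}(q\|Q)=\mathbb E\,\mathrm{KL}(q\|\bar q)+\mathbb E\,\mathrm{KL}(\bar q\|Q).$$
Consequently,
$$\gamma\mathcal R+\mathbb E\,\mathrm{KL}(\bar q\|Q)\le\mathbb E\Big[\mathrm{KL}(q\|Q)-\int F\,dq\Big].\tag{11}$$

*Step 2: construct a competitor from the other experiment.* Draw $W\sim P_R$, independently of the feedback and the mechanism given $R$. Draw $R'$ from the posterior $\Pi(\cdot\mid W)$. Pass $R'$ through an optimal coupling of $\Pi$ and $Q$ to obtain $A'$, and let $q'$ be the law of $A'$ given $W$.

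Data processing gives $\mathbb E\,\mathrm{KL}(q'\|Q)\le I(R;W)$. Since $\mathbb E\|R'-R\|^2=2B(W)$,
$$\mathbb E\|A'-R\|^2\le2\big(2B(W)+\mathcal W^2\big).$$
The distribution $q$ minimizes $\mathrm{KL}(\cdot\|Q)-\int F\,d(\cdot)$. Moreover, $A'$ is independent of the feedback given $\omega$. By (10), the right side of (11) is therefore at most
$$I(R;W)+M\tau L\big(2B(W)+\mathcal W^2\big).\tag{12}$$

*Step 3: cancel the information term.* Let $P_Q=\int P_A\,Q(dA)$. Then $I(R;W)\le\mathbb E\,\mathrm{KL}(P_R\|P_Q)$.

For fixed $\omega$, compare the joint laws $\bar q(dA)P_R(dw)$ and $Q(dA)P_A(dw)$. Data processing gives
$$\mathrm{KL}(P_R\|P_Q)\le\mathrm{KL}(\bar q\|Q)+\int\mathrm{KL}(P_R\|P_A)\,d\bar q.$$
By (5), $I(R;W)\le\mathbb E\,\mathrm{KL}(\bar q\|Q)+\gamma\mathcal R/2$.

Combining this with (11) and (12) gives $\gamma\mathcal R/2\le M\tau L(2B(W)+\mathcal W^2)$. Finally, $2M\tau L/\gamma=8L/\alpha$. ∎

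### A.5 Proofs of Corollaries 1 and 2

**Corollary 1.** Replace each $X_t$ by an independent Bernoulli variable with mean $X_t$. This preserves (1) and makes the data space finite. Estimators with values in $[0,1]^{m\times n}$ then form a compact convex set, on which each risk is convex and continuous.

Fix finitely many pairs consisting of a matrix in $\mathcal H$ and a mechanism. For any prior on these pairs, apply Theorem 2 to the mean of (4), with $Q$ the law of $\mathsf A(R)$. The average risk is at most $(8L/\alpha)(2\mathfrak M+\eta^2)$.

The minimax theorem gives one estimator meeting this bound at all the chosen pairs. The finite intersection property extends the conclusion to all pairs. ∎

**Corollary 2.** Let $Q$ be the law of $R^{\rm ref}_\varsigma$ for a uniform permutation $\varsigma$. These matrices are aligned to the rows of $R^{\rm ref}$.

Given $R$, choose uniformly among the permutations minimizing $\|R-R^{\rm ref}_\varsigma\|$. By exchangeability, the chosen permutation is marginally uniform. This coupling bounds $\mathcal W^2$ by the stated minimum.

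Under (4), the probability of a permutation is proportional to a product of item–reference weights, each in $[1,\exp(\tau M)]$. Jerrum, Sinclair and Vigoda [11] sample weighted bipartite perfect matchings to total variation $\delta$, in time polynomial in the input size and $1/\delta$. Rational approximation of the weights can be absorbed in $\delta$. Since the loss is at most one, Theorem 2 completes the proof. ∎

### A.6 Proof of Theorem 3

*Noise.* Put $\Xi=\widetilde X-\Gamma$. The independent centered matrices $X_tE_{e_t}-\Gamma/(mn)$ have operator norm at most $2$. Their sum has matrix variance at most $v=Mb/\min(m,n)$, and $v\ge\ell$ by assumption.

The rectangular Bernstein inequality [20, Theorem 1.6] bounds the probability that the norm of this sum exceeds $x$ by
$$(m+n)\exp\Big(-\frac{x^2/2}{v+2x/3}\Big).$$
Taking $x=3\sqrt{v\ell}$ gives $\|\Xi\|_{\rm op}\le\lambda$ with probability at least $1-\delta$. We work on this event.

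*Selection bias.* Let $s_c(z)=\inf\{s\in[0,1]:g_c(s)>z\}$, with value $1$ if the set is empty. The layer-cake formula gives
$$G_c(x)=\int_0^xg_c(s)\,ds=\int_0^b(x-s_c(z))_+\,dz.$$
Write $\mathcal G(A)=\sum_eG_c(A_e)$, and let $\mathcal G(\nu)$ be its value on aligned matrices. Put $\mathrm{disc}(A)=\sum_c\max_s\mathrm{gap}_c(A,s)$. Then
$$\mathcal G(\widehat R)-\mathcal G(\nu)\le b\,\mathrm{disc}(\widehat R),\qquad\mathcal G(\nu)-\mathcal G(R)\le b\,mn\,\eta(R).$$

Let $\Delta=\widehat R-R$. The lower inequality in (9) requires only the lower inequality in (1). It yields
$$-\langle g(R),\Delta\rangle+b\,\mathrm{disc}(\widehat R)\ge\frac\alpha2\|\Delta\|_F^2-b\,mn\,\eta(R).$$
Now compare the objective (6) at $\widehat R$ and $R$, using $\mathrm{disc}(R)\le mn\,\eta(R)$. With $H=\Gamma-g(R)$, we obtain
$$\frac\alpha2\|\Delta\|_F^2\le\langle\Xi+H,\Delta\rangle+\lambda\big(\|R\|_*-\|\widehat R\|_*\big)+2b\,mn\,\eta(R).\tag{13}$$

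*Low rank.* Let $\Delta_2$ be the projection of $\Delta$, on both sides, onto the orthogonal complements of the column and row spaces of $R_d$. Put $\Delta_1=\Delta-\Delta_2$.

Then $\operatorname{rank}\Delta_1\le2d$, $\|\Delta_1\|_F\le\|\Delta\|_F$, and $\|R_d+\Delta_2\|_*=\|R_d\|_*+\|\Delta_2\|_*$. Hence
$$\|R\|_*-\|\widehat R\|_*\le2\|R-R_d\|_*+\|\Delta_1\|_*-\|\Delta_2\|_*.$$
Also, $\langle\Xi,\Delta\rangle\le\lambda(\|\Delta_1\|_*+\|\Delta_2\|_*)$. Inequality (13) becomes
$$\frac\alpha2\|\Delta\|_F^2\le\big(2\lambda\sqrt{2d}+\|H\|_F\big)\|\Delta\|_F+2\lambda\|R-R_d\|_*+2b\,mn\,\eta(R).$$
Applying $xy\le x^2/\alpha+\alpha y^2/4$ gives
$$\|\Delta\|_F^2\le\frac{64d\lambda^2+8\|H\|_F^2}{\alpha^2}+\frac{8\lambda\|R-R_d\|_*+8b\,mn\,\eta(R)}{\alpha}.$$
Divide by $mn$ and substitute $\lambda^2/(mn)=9b\ell\max(m,n)/M$. ∎

An additive optimization error $\zeta$ in (6) adds $4\zeta/(\alpha mn)$ to the bound.

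### A.7 Proof of Proposition 1

**(a)** Use one cell and $\mathcal Y=\{0,1\}$. With equal prior probabilities, all pairs have the distribution $\theta^+$ or all have $\theta^-$, where $\theta^\pm(1)=1/2\pm\eta$. Bounding KL by $\chi^2$ gives $J(\Pi)\le4\eta^2$.

Put $\pi^\pm(y)=1/(4\theta^\pm(y))\in[1/3,1]$. The combinations $(\theta^+,\pi^+)$ and $(\theta^-,\pi^-)$ generate identical data. Each has probability $1/4$ when the mechanism is also chosen uniformly. Since
$$(x-\tfrac12-\eta)^2+(x-\tfrac12+\eta)^2\ge2\eta^2,$$
the average of the two risks is at least $\eta^2/2$.

For either known mechanism, the frequency of reported ones distinguishes $\theta^+$ from $\theta^-$. Therefore $B_M\to0$.

**(b)** Let $R$ be constantly $1/2\pm\eta$, with equal probabilities. Let $Q$ be concentrated on the constant matrix $1/2$. Under sign $\pm$, use binary feedback with $g^\pm(r)=1/4+(r\mp\eta)/2$. Its mean is $1/2$ under both signs. The data are independent of $R$, so the risk is at least $\eta^2$.

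**(c)** Choose $d-1$ pairs of disjoint item blocks, each block of size $s=\lfloor n/(2(d-1))\rfloor$. They cover at least half the items. Put $h^2=m(d-1)/(64M)\le1/64$.

For each user and each pair of blocks, choose an independent uniform sign. Assign $1/2\pm h$ to the first block and $1/2\mp h$ to the second. Assign $1/2$ to all remaining entries. Every resulting matrix has rank at most $d$, and all rows have the same histogram.

Flipping one sign changes $2s$ entries. Even if every drawn pair is revealed, the KL divergence between the two data laws is at most
$$M\,\frac{2s}{mn}\cdot\frac{4h^2}{1/4-h^2}\le\frac13.$$
Their total variation distance is at most $1/2$ by Pinsker's inequality.

The two-point bound gives average squared error at least $h^2/2$ on every covered entry. The risk is therefore at least $h^2/4=m(d-1)/(256M)$. ∎
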